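# The Split Rank of Strengthened Benders Cuts for Stochastic Integer Programs with Continuous Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bodur, Dash, Günlük and Luedtke showed that adding split cuts to an extended formulation and then projecting (cut-and-project) can be stronger than adding split cuts to the projection (project-and-cut). We bound this advantage from both sides. For rational polyhedra with $n$ integer variables and $t$ additional continuous variables, let $\sigma(n,t)$ be the worst-case number of rounds of split cuts needed in the projected space to dominate one round in the extended space. We prove that $\sigma(n,t)=O(n^3\log^4(t+2))$, independently of the data and of the number of constraints. For each fixed $n\ge2$ we determine the order of growth: $\sigma(n,t)=\Theta(\log t)$. A single projected cut can nevertheless require $t+1$ split disjunctions, already when $n=2$. For mixed 0-1 sets, the best formulation with $t$ additional variables and any number of constraints needs exactly $\lceil n/(t+1)\rceil$ rounds in the worst case to give the convex hull.

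**Keywords.** Two-stage stochastic integer programs, Benders decomposition, Split cuts, Split rank, Extended formulations

## 1 Introduction

Consider a two-stage stochastic integer program with rational data and continuous recourse,

$$
\begin{aligned}
\min\ & cx+\sum_{k\in\mathcal K}p_kz_k\\
\text{s.t. }& Ax\ge b,\quad x\in\mathbb Z^n,\\
& z_k\ge d^ky^k,\quad T^kx+W^ky^k\ge h^k,\quad y^k\in\mathbb R^t\qquad (k\in\mathcal K).
\end{aligned}\tag{1}
$$

Benders decomposition eliminates the recourse variables $y^k$ and works with the projection of the LP relaxation onto $(x,z)$. Cuts that exploit the integrality of $x$ can be generated before or after this elimination. Bodur, Dash, Günlük and Luedtke [8] call the two options *cut-and-project* and *project-and-cut*. For split cuts, they prove that the first option is at least as strong as the second and sometimes strictly stronger [8, Lemma 2]. Their main theorem describes the cuts of the first option by a linear system with one block for each split disjunction [8, Theorem 1].

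We ask how large the difference can be. Let $Q$ be a rational polyhedron with $n$ integer variables, and let $P$ be obtained by projecting out $t$ continuous variables. Define $\sigma(n,t)$ to be the least $k$ such that, for every such pair, the $k$th split closure of $P$ lies in the projection of the first split closure of $Q$. Equivalently, $\sigma(n,t)$ is the largest split rank that a cut-and-project inequality can have with respect to $P$.

A dimension count gives $\sigma(n,t)\le t+1$. A construction of Bodur, Dash and Günlük [6], applied to a polytope of split rank $n$ [11], shows that this is attained when $n\ge t+1$. In stochastic programming, however, the eliminated variables usually far outnumber the integer variables. Our main result is that in this regime the linear bound is exponentially far from the truth. For $n\ge2$,

$$
\lfloor\log_2(t+1)\rfloor+1\ \le\ \sigma(n,t)\ \le\ \min\big\{2^{n+1}\ln(t+1)+1,\ O(n^3\log^4(t+2))\big\}.
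$$

The last bound holds even if both methods are restricted to the same finite list of disjunctions, which is the setting of [8]. The upper bounds cannot be obtained by showing that few disjunctions suffice in the extended space. Our example with two integer variables has a point that no $t$ disjunctions can cut off. For binary variables we also find the exact worst-case trade-off between the number of additional variables and the number of rounds.

Section 2 states the main theorem and puts projected cuts into a normal form. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 returns to problem (1) and discusses earlier work.

## 2 Split Cuts Before and After Projection

In this section we fix notation and reduce the comparison of the two methods to a question about convex functions of $x$.

### 2.1 Split cuts

A *split* is an affine function $a(x)=\pi x-\gamma$ with $(\pi,\gamma)\in\mathbb Z^{n+1}$. Its *split set* $S_a$ consists of the points with $0<a(x)<1$, in any space that contains the variables $x$. For a convex set $C$ and a family $I$ of splits, let

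$$SC_I(C)=C\cap\bigcap_{a\in I}\operatorname{conv}(C\setminus S_a).$$

We omit $I$ when it consists of all splits, and we write $SC_I^k$ for the $k$-fold iterate. If $C$ is a rational polyhedron, then so is each $\operatorname{conv}(C\setminus S_a)$, and $SC(C)=SC_I(C)$ for some finite $I$; see [10] and [1, Theorem 3.3].

Throughout, $Q\subseteq\mathbb R^n\times\mathbb R^q\times\mathbb R^t$ is a rational polyhedron in the variables $(x,z,y)$, where $q\ge0$ is arbitrary. We write $w=(x,z)$, denote the projection onto $w$ by $\operatorname{Proj}$, and set $P=\operatorname{Proj}Q$. We call $Q$ an *extended formulation of $P$ with $t$ additional variables*. Thus $\sigma(n,t)$ is the least $k$ with $SC^k(P)\subseteq\operatorname{Proj}SC(Q)$ for all $q$ and $Q$. Appending variables fixed to zero shows that $\sigma$ is nondecreasing in both arguments. We write $[N]=\{1,\dots,N\}$.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $n\ge2$ and $t\ge0$,*

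$$
\begin{aligned}
\sigma(n,t)&\le\min\big\{t+1,\ \ 2^{n+1}\ln(t+1)+1,\ \ c_0n^3\log_2^4(t+2)\big\},\\
\sigma(n,t)&\ge\max\big\{\min\{n,t+1\},\ \ \lfloor\log_2(t+1)\rfloor+1\big\}.
\end{aligned}
$$

The upper bounds follow from Theorems 2 and 3 below, and the lower bounds from Theorems 4 and 5.

The same factor governs any number of rounds. Applying the definition of $\sigma$ and [8, Lemma 2] successively to $Q,SC(Q),SC^2(Q),\dots$ gives

$$SC^{r\sigma(n,t)}(P)\ \subseteq\ \operatorname{Proj}SC^r(Q)\ \subseteq\ SC^r(P)\qquad(r\ge0).\tag{2}$$

### 2.2 A normal form for projected cuts

A *wedge* on a split $a$ is a function

$$\psi(x)=\max\{-\lambda a(x),\ \mu(a(x)-1)\},\qquad\lambda,\mu>0.$$

It is convex, and it is negative exactly on $S_a$. The next lemma combines the multiplier argument behind [8, Theorem 1] with Helly's theorem.

**Lemma 1.** *Let $I$ be finite and let $\bar w\in P\setminus\operatorname{Proj}SC_I(Q)$.*

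*(i) There is $J\subseteq I$ with $|J|\le t+1$ and $\bar w\notin\operatorname{Proj}SC_J(Q)$.*

*(ii) There are an affine function $\alpha$ with $\alpha(\bar w)<0$ and wedges $\psi_1,\dots,\psi_N$ on members of $J$, with $1\le N\le t+1$, such that*

$$\alpha(x,z)\ge\psi_1(x)+\dots+\psi_N(x)\qquad\text{for all }(x,z)\in P.\tag{3}$$

*Proof.* The convex sets $\{y\in\mathbb R^t:(\bar w,y)\in\operatorname{conv}(Q\setminus S_a)\}$, $a\in I$, have no common point. By Helly's theorem, at most $t+1$ of them already have none. This proves (i).

Suppose first that $Q\subseteq S_a$ for some $a\in J$. Then $\varepsilon\le a\le1-\varepsilon$ on the polyhedron $Q$ for some $\varepsilon>0$, and (ii) holds with $\alpha=-\varepsilon$ and $\psi_1=\max\{-a,a-1\}$.

Otherwise, apply Farkas' lemma to the inequality descriptions of the sets $\operatorname{conv}(Q\setminus S_a)$, $a\in J$, with $w$ fixed to $\bar w$. Grouping the resulting combination by $a$ gives affine functions $\beta_a(w,y)$ that are nonnegative on $Q\setminus S_a$. Their sum $\alpha$ does not depend on $y$ and is negative at $\bar w$.

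Fix $a\in J$. After replacing $a$ by $1-a$ if necessary, $Q$ meets $\{a\le0\}$. LP duality gives $\lambda\ge0$ with $\beta_a\ge-\lambda a$ on $Q$. If $Q$ meets $\{a\ge1\}$, it also gives $\mu\ge0$ with $\beta_a\ge\mu(a-1)$ on $Q$. If not, then $a\le1-\varepsilon$ on $Q$ for some $\varepsilon>0$, and $\mu=\lambda/\varepsilon$ has the same property, because $\mu(a-1)\le-\lambda\le-\lambda a$ on $Q$.

Hence, on $Q$, the function $\beta_a$ is nonnegative if $\lambda\mu=0$ and is bounded below by a wedge otherwise. Summing over $a$ gives (3). At least one wedge occurs because $\alpha(\bar w)<0$. □

Conversely, every relation (3) with rational data arises in this way. Add to $P$ the constraints $y_i\ge\psi_i(x)$ and $\sum_iy_i=\alpha(w)$, and eliminate $y_N$. The result is an extended formulation with $N-1$ additional variables in which each $y_i\ge0$ is a split cut. These cuts sum to $\alpha\ge0$.

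## 3 Upper Bounds on the Number of Rounds

We give two arguments. The first has the optimal dependence on $t$ for fixed $n$, and it uses splits that need not have been used in the extended space. The second is polynomial in $n$ and uses no new splits.

### 3.1 A fixed number of integer variables

Doignon's theorem [13] states that finitely many convex sets in $\mathbb R^d$ have a common integer point if every subfamily of at most $2^d$ of them does. We use it to perform a binary search among splits.

**Theorem 2.** *If $k\ge t+1$ or $k>2^{n+1}\ln(t+1)$, then $SC^k(P)\subseteq\operatorname{Proj}SC(Q)$.*

*Proof.* Put $\delta=2^{-n-1}$. By Lemma 1(i), it suffices to show that

$$SC^k(P)\subseteq\operatorname{Proj}SC_J(Q)\quad\text{whenever }|J|\le k\text{ or }|J|(1-\delta)^k<1.$$

We use induction on $k$. The claim is trivial for $J=\emptyset$, which covers $k=0$.

View a nonempty $J$ as a subset of $\mathbb Z^{n+1}$. Consider the sets $\operatorname{conv}J'$ with $J'\subseteq J$ and $|J\setminus J'|<\delta|J|$. Any $2^{n+1}$ of them share a member of $J$, so all of them share an integer point $b$. Every closed halfspace $H$ containing $b$ contains at least $\delta|J|$ members of $J$, since otherwise $b\in\operatorname{conv}(J\setminus H)$.

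Now regard $b$ as a split. Each point of $SC^k(P)$ is a convex combination of points $w'=(x',z')\in SC^{k-1}(P)\setminus S_b$. It is enough to show that each such $w'$ lies in $\operatorname{Proj}SC_J(Q)$.

One of the halfspaces $\{a:a(x')\le0\}$ and $\{a:a(x')\ge1\}$ contains $b$. Therefore $J''=\{a\in J:w'\in S_a\}$ has at most $(1-\delta)|J|$ members, and in particular at most $|J|-1$. By induction, $(w',y')\in SC_{J''}(Q)$ for some $y'$. For $a\in J\setminus J''$, this point belongs to $Q\setminus S_a$. Hence it belongs to $SC_J(Q)$. □

### 3.2 An arbitrary number of integer variables

Fix the wedges in (3), and let $a_1,\dots,a_N$ be their splits. We may assume $N\ge2$, by writing a single wedge as the sum of two halves. Write $\psi_i=-m_i$, where

$$U_i=\lambda_ia_i,\qquad V_i=\mu_i(1-a_i),\qquad m_i=\min\{U_i,V_i\}.$$

Let $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$. The functions $U_i$ and $V_i$ are never both negative, so $m_i^-=U_i^-+V_i^-$. For $A\subseteq[N]$, put

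$$\Psi_A=-\sum_{i\in A}m_i,\qquad E_A=\sum_{i\in A}m_i^-,\qquad D_A=\sum_{i\in A}m_i^+,$$

and drop the subscript when $A=[N]$. Then $\Psi_A=E_A-D_A$, and both $\Psi_A$ and $E_A$ are convex.

We model one round of cuts by an operator on convex functions $f:\mathbb R^n\to\mathbb R$:

$$(Tf)(x)=\max_{i\in[N]}\ \inf\Big\{\sum_l\theta_lf(x^l):\ x=\sum_l\theta_lx^l\text{ is a convex combination of points }x^l\notin S_{a_i}\Big\}.$$

The function $Tf$ is finite and convex, and $Tf\ge f$. We use three rules.

* **(R1)** $T$ is monotone and positively homogeneous, and $T^k(f+g)\ge T^kf+g$ for convex $f,g$. The last property follows from Jensen's inequality.
* **(R2)** $T(-m_i)\ge m_i^-$, because $-m_i$ agrees with the convex function $m_i^-$ outside $S_{a_i}$. Likewise, $T\psi\ge0$ for every wedge $\psi$ on one of the $a_i$. By (R1), $T^s(f+g)\ge f$ whenever $f$ is convex and $g$ is a nonnegative combination of at most $s$ such wedges.
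* **(R3)** If an affine function $\alpha(x,z)$ is at least $f(x)$ on a convex set $C$, then it is at least $(Tf)(x)$ on $SC_I(C)$, for any family $I$ whose split sets include $S_{a_1},\dots,S_{a_N}$.

Our goal is to prove $T^k\Psi\ge0$ for a small $k$. We first reduce the coefficient of $D$ in $E-D$ to order $1/N$. We then use the term $E$ to absorb what remains.

Let $d=n+1$. Every compact subset of a vector space of dimension at most $d$ has a *spanner*: a subset of at most $d$ elements of which every element is a linear combination with coefficients in $[-1,1]$. To find one, choose from the set a basis of its span with largest absolute determinant, and apply Cramer's rule.

We also use the standard sampling theorem for set systems (see [16]). Given a probability distribution on a finite set and a family of subsets of VC dimension at most $v$, where $v\ge1$, there is a sequence of $O(v/\delta^2)$ elements in which the frequency of every set of the family is within $\delta$ of its probability. The following lemma is an instance of sensitivity sampling [14, 15].

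**Lemma 2.** *Let $A\subseteq[N]$, $K\ge1$ and $0<\varepsilon<1$. Define $h_i$ for $i\in A$, and $\Lambda$, in either of two ways:*

*(a) $h_i=\min\{U_i,V_i/K\}$ and $\Lambda=\sum_{i\in A}(|U_i|+|V_i|/K)$;*

*(b) $h_i=\min\{U_i,V_i^+/K\}$ and $\Lambda=\sum_{i\in A}|U_i|$.*

*Then there are weights $\omega_i\in[0,2N]$, of which $O(n^3/\varepsilon^2)$ are nonzero, such that*

$$\sum_{i\in A}h_i\le\sum_{i\in A}\omega_ih_i+\varepsilon\Lambda\qquad\text{on }\mathbb R^n.$$

*Proof.* Assume $A\neq\emptyset$. Write $\Lambda(x)=\|\ell(x)\|_1$, where $\ell(x)$ lists the affine functions appearing in $\Lambda$. The vectors $\ell(x)$ span a space of dimension at most $d$. Let $v^1,v^2,\dots$ be a spanner of the $\ell_1$ unit ball of this space. Then $|\ell_k(x)|\le\Lambda(x)\sum_j|v^j_k|$ for every coordinate $k$, and $\sum_{j,k}|v_k^j|\le d$.

In both cases, $|h_i|$ is at most the $i$th summand of $\Lambda$. Hence there are $\rho_i\ge0$ with $\sum_i\rho_i\le d$ and $|h_i|\le\rho_i\Lambda$. Choose a probability distribution on $A$ with $p_i\ge\rho_i/(2d)+1/(2N)$. Then $|h_i/p_i|\le2d\Lambda$.

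Consider the sets $\{i\in A:h_i(x)/p_i>\theta\}$, indexed by $(x,\theta)\in\mathbb R^d$. Membership of $i$ is determined by the signs of at most three affine functions of $(x,\theta)$. Counting the faces of a hyperplane arrangement shows that these sets have at most $(O(k/d))^d$ traces on any $k\ge d$ indices. Their VC dimension is therefore $O(n)$.

Apply the sampling theorem with $\delta=\varepsilon/(4d)$. It gives a sequence of length $s=O(n^3/\varepsilon^2)$. If $i$ occurs $s_i$ times, put $\omega_i=s_i/(sp_i)\le2N$. The mean of $h_i(x)/p_i$ is $\sum_ih_i(x)$ under $p$ and $\sum_i\omega_ih_i(x)$ over the sequence. Integrating over $\theta\in[-2d\Lambda(x),2d\Lambda(x)]$ shows that the two means differ by at most $4d\delta\Lambda(x)=\varepsilon\Lambda(x)$. □

We next show that a polylogarithmic number of rounds gains a constant fraction of $D$, provided an extra copy of $E$ is available.

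**Lemma 3.** *There is $r=O(n^3\log^3N)$ such that $T^r(\Psi+E)\ge\Psi+E+D/4$.*

*Proof.* Let $L=\lceil\log_2(2N)\rceil$ and $\varepsilon=1/(6L)$. Let $s=O(n^3L^2)$ bound the number of nonzero weights in Lemma 2 for this $\varepsilon$. For $K\ge1$, define the convex function

$$H_K=\sum_i(U_i-V_i/K)^+=\sum_iU_i-\sum_i\min\{U_i,V_i/K\}.$$

We claim that

$$T^s(H_K+2\varepsilon E)\ge(1-3\varepsilon)H_{2K}\qquad(K\ge1),\tag{4}$$

$$T^s(H_K+E)\ge\tfrac12\sum_iU_i\qquad(K\ge2N).\tag{5}$$

To prove (4) at a point $\bar x$, let $A=\{i:0\le V_i(\bar x)\le2KU_i(\bar x)\}$ and apply Lemma 2(a). Since $\Lambda\le\sum_{i\in A}(U_i+V_i/K)+2E$, we obtain, on all of $\mathbb R^n$,

$$H_K+2\varepsilon E\ \ge\ \sum_{i\notin A}(U_i-V_i/K)^++\sum_{i\in A}\big((1-\varepsilon)U_i-\varepsilon V_i/K\big)-\sum_{i\in A}\omega_i\min\{U_i,V_i/K\}.$$

By (R2), applying $T^s$ removes the last sum. We evaluate the other terms at $\bar x$.

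* If $i\in A$, its term is at least $(1-3\varepsilon)U_i\ge(1-3\varepsilon)(U_i-V_i/(2K))^+$.
* If $V_i<0$, then $(U_i-V_i/K)^+\ge(U_i-V_i/(2K))^+$.
* For every other $i$, we have $(U_i-V_i/(2K))^+=0$.

This proves (4).

For (5), apply Lemma 2(b) with $A=[N]$. We have $\varepsilon\le1/2$, $h_i\le\min\{U_i,V_i/K\}+V_i^-/K$ and $\omega_i\le K$. Therefore

$$
\begin{aligned}
H_K\ \ge\ \sum_i(U_i-h_i)\ &\ge\ \sum_iU_i-\sum_i\omega_i\min\{U_i,V_i/K\}-\sum_iV_i^--\tfrac12\sum_i|U_i|\\
&=\ \tfrac12\sum_iU_i-E-\sum_i\omega_i\min\{U_i,V_i/K\}.
\end{aligned}
$$

Now (R2) gives (5).

By (4), (R1) and induction,

$$T^{js}(H_1+E)\ge(1-3\varepsilon)^jH_{2^j}+(1-2\varepsilon j)E\qquad(0\le j\le L).$$

For $j=L$, the right-hand side is at least $(H_{2^L}+E)/2$. With $r=(L+1)s$, inequality (5) yields $T^r(H_1+E)\ge\frac14\sum_iU_i$. As $H_1=\Psi+\sum_iU_i$, it follows that

$$T^r(\Psi+E)\ge-\tfrac34\sum_iU_i.$$

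The same proof, with the same $r$, applies to any subfamily of the wedges. It also applies with $U_i$ and $V_i$ interchanged for any of the indices, because $a_i$ and $1-a_i$ have the same split set.

Given $\bar x$, take the subfamily $A=\{i:m_i(\bar x)>0\}$, and name the two functions so that $U_i(\bar x)=m_i(\bar x)$. Then

$$T^r(\Psi_A+E_A)(\bar x)\ge-\tfrac34D(\bar x)=(\Psi_A+E_A)(\bar x)+\tfrac14D(\bar x).$$

Adding the terms outside $A$ by (R1) completes the proof. □

Lemma 3 will reduce the coefficient of $D$ geometrically, but not to zero. The next lemma gives finite termination.

**Lemma 4.** *If $0\le\eta\le1/(2N)$, then $T^k(E+\eta\Psi)\ge0$ for some $k=O(n\log^2N)$.*

*Proof.* Put $G_A=E_A+\eta\Psi_A$ and $s=\lfloor d\log_2(2N+1)\rfloor+1$. We show by induction on $j$ that $T^{js}G_A\ge0$ whenever $|A|<2^j$. This is trivial for $A=\emptyset$.

Let $A\ne\emptyset$. For each set $B$ of at most $d$ of the functions $U_1,V_1,\dots,U_N,V_N$, let $A_B$ consist of the $i\in A$ for which neither $U_i$ nor $V_i$ is a combination of $B$ with coefficients in $[-1,1]$. There are at most $(2N+1)^d$ sets $B$. If $|A_B|>|A|/2$, then $s$ independent uniform draws from $A$ all miss $A_B$ with probability less than $2^{-s}$. Hence some $R\subseteq A$ with $|R|\le s$ meets every such $A_B$.

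Choose any $\delta_i\in\{U_i,V_i\}$ for $i\in R$, and let $B$ be a spanner of these affine functions. Then $A_B\cap R=\emptyset$, so $|A_B|\le|A|/2$. For $l\in A\setminus A_B$ we have $m_l\le\sum_{i\in R}|\delta_i|$. Consequently,

$$G_A\ \ge\ G_{A_B}+\sum_{i\in R}\delta_i^--\eta N\sum_{i\in R}|\delta_i|\ \ge\ G_{A_B}-\tfrac12\sum_{i\in R}\delta_i.$$

By induction and (R1), $T^{(j-1)s}G_A\ge-\frac12\sum_{i\in R}\delta_i$. The set $R$ does not depend on the choice of the $\delta_i$. Taking the pointwise maximum over all choices therefore gives $T^{(j-1)s}G_A\ge\Psi_R/2$. By (R2), another $s$ applications of $T$ give a nonnegative function. □

We can now assemble the bound.

**Theorem 3.** *There is $k=O(n^3\log^4(t+2))$, depending only on $n$ and $t$, such that*

$$SC_I^k(P)\subseteq\operatorname{Proj}SC_I(Q)$$

*for every finite family $I$ of splits. In particular, $SC^k(P)\subseteq\operatorname{Proj}SC(Q)$.*

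*Proof.* Let $\bar w\in P\setminus\operatorname{Proj}SC_I(Q)$, and take $\alpha$ and the wedges from Lemma 1. By (R3), it suffices to prove $T^k\Psi\ge0$, since then $\alpha\ge0$ on $SC_I^k(P)$.

For $0\le\theta\le1$, let $F_\theta=(1-\theta)\Psi+\theta E=\Psi+\theta D$. Rules (R1) and (R2) give $T\Psi\ge\Psi+m_i^+$ for every $i$. Averaging over $i$ yields $T\Psi\ge F_{1/N}$.

Let $\rho=\min\{\theta,1-\theta\}$. The function $F_\theta-\rho(\Psi+E)$ is convex, so Lemma 3 and (R1) give

$$T^rF_\theta\ge F_{\theta+\rho/4}.$$

Each block of $r$ rounds thus multiplies $\theta$ by $5/4$ while $\theta\le1/2$. After that, it multiplies $1-\theta$ by $3/4$. After $O(\log N)$ blocks we reach $F_\theta=\theta(E+\eta\Psi)$ with $\eta=(1-\theta)/\theta\le1/(2N)$, and Lemma 4 applies. The total number of rounds is $O(r\log N+n\log^2N)=O(n^3\log^4N)$.

For the last assertion, choose a finite $I$ with $SC_I(Q)=SC(Q)$. □

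## 4 Lower Bounds on the Number of Rounds

We first show that logarithmic growth in $t$ occurs with two integer variables. We then treat binary variables.

### 4.1 Two integer variables

Fix $N\ge1$. For $j\in[N]$, define

$$L_j=2^{12^j},\qquad\pi^j=\big(L_j,\lfloor\sqrt2L_j\rfloor\big),\qquad\psi_j(x)=\max\big\{-\pi^jx,\ (\pi^jx-1)/L_j^2\big\},$$

so that $L_{j+1}=L_j^{12}$. Let

$$Q=\{(x,y)\in\mathbb R^2\times\mathbb R^N:y_j\ge\psi_j(x),\ j\in[N]\},\qquad P=\Big\{(x,z):z\ge\sum_j\psi_j(x)\Big\}.\tag{6}$$

Put $z=\sum_jy_j$. In the coordinates $(x,z,y_1,\dots,y_{N-1})$, the rational polyhedron $Q$ is an extended formulation of $P$ with $t=N-1$ additional variables.

The wedges act at $N$ widely separated scales near the origin. The proof shows that a round of cuts in the projected space can do no more than halve the range of scales that remain.

Let $e=(1,0)$ and $g=(-\sqrt2,1)$. Every $\pi\in\mathbb Z^2$ with $p=|\pi_1|\ge1$ satisfies

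$$|\pi g|\ge1/(4p).\tag{7}$$

Indeed, $|\pi_2^2-2\pi_1^2|\ge1$, and $|\pi g|\le1$ implies $|\pi_2+\sqrt2\pi_1|\le2\sqrt2p+1\le4p$.

Call $\rho$ a *direction* of a convex set $C$ if $C+\theta\rho\subseteq C$ for all $\theta\ge0$. A ray that starts outside a split set is outside it for all sufficiently large parameter values. Hence every direction of $C$ is also a direction of $\operatorname{conv}(C\setminus S_a)$, and of all split closures of $C$.

**Lemma 5.** *Let $C\subseteq\mathbb R^2\times\mathbb R^m$ be convex and contain the origin. Let $a(x)=\pi x-\gamma$ be a split with $p=|\pi_1|$. Let $B\ge1$, $s>0$ and $h,c\in\mathbb R^m$.*

*(a) Suppose $p=0$ or $p\ge B$. If $s\le1/B$ and $(2/B)(e,h)\in C$, then $s(e,h)\in\operatorname{conv}(C\setminus S_a)$.*

*(b) Suppose $1\le p<B$. If $s(e,h)\in C$ and $(e+\kappa g,c)$ is a direction of $C$ whenever $|\kappa|\le8B^2$, then $s\big(e,(h+2c)/3\big)\in\operatorname{conv}(C\setminus S_a)$.*

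*Proof.* (a) The point $s(e,h)$ lies on the segment from the origin to $(2/B)(e,h)$, so it is in $C$. If it is outside $S_a$, as it is when $p=0$, we are done. Otherwise, the value of $a$ at the far endpoint differs from $a(se)$ by $p(2/B-s)\ge1$ in absolute value. That endpoint is therefore outside $S_a$, and so is the origin.

(b) Let $\kappa=2\pi_1/(\pi g)$. By (7), $|\kappa|\le8B^2$. The point $\frac s3(e,h)+\frac s3(e-\kappa g,c)$ belongs to $C$ and satisfies $\pi x=0$, so it lies outside $S_a$. Adding the direction $\frac s3(e+\kappa g,c)$ gives the required point. □

**Theorem 4.** *For the sets (6), the inequality $z\ge0$ is valid for $\operatorname{Proj}SC(Q)$. Moreover:*

*(i) if $2^k\le N$, then $SC^k(P)$ contains a point with $z<0$;*

*(ii) there is a point with $z<0$ that lies in $\operatorname{Proj}SC_J(Q)$ for every family $J$ of at most $N-1$ splits.*

*Thus $\sigma(2,t)\ge\lfloor\log_2(t+1)\rfloor+1$, and the number $t+1$ in Lemma 1(i) is best possible for $n=2$ and every $t$.*

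*Proof.* Each inequality $y_j\ge0$ is a split cut for $Q$, and their sum is $z\ge0$.

Let $B_0=1$. For $j\in[N]$, put $B_j=2L_j^4$ and $s_j=2/B_j$, and define $h^j,c^j\in\mathbb R^N$ by

$$h^j_l=\begin{cases}-L_j&l=j,\\1/L_l&l\ne j,\end{cases}\qquad\qquad c^j_l=\begin{cases}L_j^9&l\le j,\\2/L_l&l>j.\end{cases}$$

We have $s_j(e,h^j)\in Q$. Indeed, $\psi_l(se)\le s/L_l$ for all $s\ge0$, and $\psi_j(s_je)=-L_js_j$ because $L_j^{-5}-L_j^{-2}\le-L_j^{-3}$.

Next, $(e+\kappa g,c^j)$ is a direction of $Q$ whenever $|\kappa|\le8B_j^2$. To see this, note that $8B_j^2\le L_j^9$ and $|\pi^lg|\le1$. So $u_l=\pi^l(e+\kappa g)$ satisfies $|u_l-L_l|\le L_j^9$, which gives $0\le u_l\le2L_l$ when $l>j$. For every $l$ it follows that $\max\{-u_l,u_l/L_l^2\}\le c^j_l$, as required.

Finally,

$$\sum_lh^j_l\le-\frac{L_j}2,\qquad\sum_lc^j_l\le L_j^{10},\qquad\frac13\Big(-\frac{L_j^{12}}2+2L_j^{10}\Big)\le-L_j.\tag{8}$$

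The origin belongs to every split closure of $P$ and of $Q$. Increasing $z$ is a direction of $P$, and increasing any $y_l$ is a direction of $Q$. In particular, $(e+\kappa g,L_j^{10})$ is a direction of every $SC^k(P)$ when $|\kappa|\le8B_j^2$.

(i) We prove by induction on $k$ that

$$s_j\big(e,\,-L_{j-2^k+1}/2\big)\in SC^k(P)\qquad\text{for }2^k\le j\le N.\tag{9}$$

The case $k=0$ follows from $s_j(e,h^j)\in Q$ and (8). Assume (9) for $k$, and let $2^{k+1}\le j\le N$. Put $i=j-2^k\ge2^k$ and $C=SC^k(P)$. We must show that the point $w=s_j(e,-L_{i-2^k+1}/2)$ lies in $\operatorname{conv}(C\setminus S_a)$ for every split $a$. Let $p=|\pi_1|$ for this split.

If $p=0$ or $p\ge B_i$, the claim follows from (9) for the index $i$ and Lemma 5(a) with $B=B_i$, since $s_j\le1/B_i$.

If $1\le p<B_i$, use (9) for the index $j$. Apply Lemma 5(b) with $B=B_i$, $s=s_j$, $h=-L_{i+1}/2$ and $c=L_i^{10}$. By (8), the resulting point has $x=s_je$ and $z\le-L_is_j$. Increasing $z$ gives $w$.

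This proves (9), and the case $j=N$ gives (i).

(ii) Let $|J|\le N-1$. For some $j\in[N]$, no split of $J$ has $|\pi_1|\in[B_{j-1},B_j)$. Put $\bar h=h^1$ if $j=1$, and $\bar h=(h^j+2c^{j-1})/3$ otherwise. Then $\bar h\ge h^j$ componentwise, and $\sum_l\bar h_l\le-1$ by (8).

The point $(e,\bar h)/B_j$ lies in $SC_J(Q)$. For splits with $p=0$ or $p\ge B_j$, apply Lemma 5(a) with $h=h^j$ and then increase $y$. For splits with $1\le p<B_{j-1}$, apply Lemma 5(b) with $h=h^j$ and $c=c^{j-1}$.

Scaling toward the origin and increasing $z$ shows that $(e,-1)/B_N\in\operatorname{Proj}SC_J(Q)$. This point does not depend on $J$. □

### 4.2 Binary variables

For mixed 0-1 sets, $n$ rounds give the convex hull without additional variables [3], and one round suffices with $n-1$ suitably chosen additional variables [6]. The next theorem gives the exact trade-off between these two cases. Like the construction in [6], ours starts from an inner description of $P$, and it may have exponentially many constraints.

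**Theorem 5.** *Let $n\ge1$, $t\ge0$ and $r=\lceil n/(t+1)\rceil$. Every rational polyhedron $P\subseteq[0,1]^n\times\mathbb R^q$ has an extended formulation $Q$ with $t$ additional variables such that*

$$\operatorname{Proj}SC^r(Q)=\operatorname{conv}\big(P\cap(\mathbb Z^n\times\mathbb R^q)\big).$$

*For some polytope $P\subseteq[0,1]^n$, no extended formulation with $t$ additional variables achieves this in $r-1$ rounds.*

*Proof.* Assume $P\neq\emptyset$, and write $P=\operatorname{conv}V+R$. Here $V$ is a finite set of rational points and $R$ is the recession cone, on which $x=0$.

Partition $[n]$ into blocks $I_0,\dots,I_t$ of size at most $r$, allowing empty blocks. Let $u_1,\dots,u_t$ be the unit vectors of $\mathbb R^t$, and let $u_0=-\sum_{l\ge1}u_l$. If $v\in V$ has a fractional $x$-coordinate, label it with the first index $l$ for which $I_l$ contains such a coordinate, and set $y(v)=u_l$. Otherwise leave $v$ unlabeled and set $y(v)=0$. Define

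$$Q=\operatorname{conv}\{(v,y(v)):v\in V\}+(R\times\{0\}).$$

Let $(w,y)\in SC^r(Q)$, and fix a block $I_b$. By sequential convexification [3], applying the splits $x_i$, $i\in I_b$, one after another gives the convex hull of the points of $Q$ that are binary on $I_b$. Such points put no weight on generators labeled $b$. Hence $(w,y)$ has a representation in which the total weights $\theta^b_l$ on the labels $l$ satisfy

$$y=\sum_{l=0}^t\theta^b_lu_l,\qquad\theta^b\ge0,\qquad\theta^b_b=0.$$

Every linear dependence among $u_0,\dots,u_t$ has equal coefficients. The vectors $\theta^0,\dots,\theta^t$ therefore differ by multiples of the all-ones vector. Each has minimum entry zero, so they coincide. Since $\theta^b_b=0$ for every $b$, they all vanish. Thus only unlabeled generators are used, and $w$ lies in the mixed-integer hull of $P$. The reverse inclusion holds because split cuts remove no point with integral $x$.

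For the lower bound, take

$$P=\Big\{x\in[0,1]^n:\sum_{i\in J}x_i+\sum_{i\notin J}(1-x_i)\ge\tfrac12\ \text{ for all }J\subseteq[n]\Big\}.$$

This polytope has no integer point, and $SC^{n-1}(P)\ne\emptyset$ by [11]. Since $(r-1)(t+1)\le n-1$, Theorem 2 and (2) imply $SC^{r-1}(Q)\ne\emptyset$ for every extended formulation $Q$ with $t$ additional variables. □

For the last polytope and $t=n-1$, the construction gives $SC(Q)=\emptyset$ while $SC^{n-1}(P)\ne\emptyset$. Hence $\sigma(n,n-1)\ge n$, and monotonicity gives $\sigma(n,t)\ge\min\{n,t+1\}$. Together with Theorems 2–4, this completes the proof of Theorem 1.

## 5 Consequences for Benders Decomposition

We now apply the bounds to problem (1), and then compare them with earlier results.

### 5.1 Scenario-based and extensive-form cuts

Let $Q^{LP}$ be the LP relaxation of (1), and let $P^{LP}$ be its projection onto $(x,z)$. Thus $P^{LP}$ is the master relaxation containing all ordinary Benders cuts. Let $Q^S$ be obtained from $Q^{LP}$ by adding, for each scenario separately, all split cuts derived from that scenario's constraints and $Ax\ge b$. In general, neither scenario-based cut-and-project nor one round of project-and-cut dominates the other [8, Section 3.3]. With a bounded number of rounds, project-and-cut does dominate.

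**Corollary 1.** *For problem (1),*

$$SC^{\sigma(n,t)}(P^{LP})\subseteq\operatorname{Proj}Q^S\qquad\text{and}\qquad SC^{\sigma(n,t|\mathcal K|)}(P^{LP})\subseteq\operatorname{Proj}SC(Q^{LP}).$$

*Proof.* The second inclusion is the definition of $\sigma$. For the first, fix a scenario $k$. Its constraints, together with $(x,z)\in P^{LP}$, define an extended formulation of $P^{LP}$ with $t$ additional variables. Each point of $SC^{\sigma(n,t)}(P^{LP})$ therefore has a lift $y^k$ that satisfies all split cuts of scenario $k$. These lifts can be chosen independently for different scenarios. □

Thus $O(n^3\log^4(t+2))$ rounds in the master problem dominate scenario-based cut-and-project with rank-1 split cuts, whatever the number of scenarios. To dominate the split closure of the whole extensive formulation, the number of rounds needs to grow only polylogarithmically with $|\mathcal K|$. Continuous first-stage variables can be included in $z$ and do not affect either bound.

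These statements count rounds of complete closures. They do not bound the number of cuts or the running time, so they are consistent with the computational advantage of cut-and-project reported in [8].

### 5.2 Related literature

The gain from generating split cuts in an extended space was observed in [8] and, for conic quadratic problems, by Modaresi, Kılınç and Vielma [17].

The closest work to ours is that of Bodur, Dash and Günlük [6]. They prove the existence statement of Theorem 5 for $t=n-1$, and they construct a strongest extended LP formulation for general mixed-integer sets. They also study limitations in terms of dimension, showing for instance that an extended formulation with the same dimension as $P$ gives no gain. The linear bound $\sigma(n,t)\le t+1$ is an elementary statement of the same kind and may be known, and we make no claim to it. Our contributions are the logarithmic and polylogarithmic upper bounds, Theorem 4, and the intermediate cases of Theorem 5.

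In [7], the same authors obtain the convex hull of a mixed 0-1 set in $\lceil n/2\rceil$ steps, using an operator that lifts the set anew at each step. Theorem 5 reaches that number of rounds with a single additional variable, although not with a compact formulation. Dash, Günlük and Hildebrand [12] compare split closures of formulations whose additional variables are binary. In that setting new disjunctions become available, and our upper bounds do not apply.

Valid inequalities for mixed-integer sets can have infinite split rank [10]. For pure integer sets, Bhardwaj and Narayanan [5] bound the split rank by a polynomial in the encoding length. Our bounds concern only cut-and-project inequalities, but they allow continuous variables and do not depend on the encoding length.

Several of our tools come from other areas. The split $b$ in Theorem 2 is an integer centerpoint, and its existence by a Helly-type argument is known; see Basu and Oertel [4]. Lemma 2 follows the sensitivity sampling method of [14, 15]. The spanners are the barycentric spanners of Awerbuch and Kleinberg [2], which go back to Auerbach bases. The sampling step in Lemma 4 is in the spirit of Clarkson [9]. Proving a rank bound by exhibiting points that survive each round, as in (9), goes back at least to [10].

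## 6 Concluding Remarks

Measured in rounds of split cuts, the worst-case advantage of cut-and-project is exactly $t+1$ when $n\ge t+1$. It is $\Theta(\log t)$ for each fixed $n\ge2$, and it never exceeds $O(n^3\log^4(t+2))$. The number of disjunctions behaves differently: a single cut can need $t+1$ of them with only two integer variables.

Two questions remain open. The first is the joint order of $\sigma(n,t)$ when both arguments grow, where our bounds differ by a factor polynomial in $n$ and $\log t$. The second concerns the example (6), which is unbounded and whose coefficients have a number of bits exponential in $t$. We do not know whether the logarithmic lower bound holds in fixed integer dimension with data of size polynomial in $t$.
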